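# A Computational Law of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacking a ReLU classifier is NP-complete, while making a prescribed architecture robust is $\Sigma_2^P$-complete. A defender, however, may change the architecture, enlarge the model, or accept a smaller radius. We determine how large these concessions must be for the asymmetry to disappear. Suppose that an $s$-bit ReLU network is robust at $L^p$ radius $R$ on a dataset in $\mathbb R^d$, and that we ask for any $\alpha s$-bit model that is robust at radius $R/K$. First, we prove that if $\alpha K^{\min(p,2)}\le d^{1-\delta}$, the task is $\Sigma_2^P$-hard under randomized reductions, however models are represented. Second, we extend this barrier to defenses that reject inputs and run exact attacks at inference time. Finally, we show that if $\alpha K^{\min(p,2)}\ge d$, with $\alpha$ an integer and $K\ge2$, the task can be solved in randomized polynomial time with an exact attack as an oracle. The resulting trade-off between size and radius has optimal exponents for every rational $p\ge1$ and for $p=\infty$.

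## 1. Introduction

Is defending a classifier inherently harder than attacking it? Marro and Lombardi (2023) gave a positive answer by placing the two tasks on different levels of the Polynomial Hierarchy. Their reduction writes a Boolean formula into the architecture and restricts the admissible parameters. It therefore does not constrain a defender who is given only data and may build any model.

Such a defender has two familiar options. One is to use a larger model, as in adversarial training (Madry et al., 2018). The other is to give up part of the radius, as in randomized smoothing (Cohen et al., 2019). We show that these options can be exchanged at a fixed rate. Throughout, $\bar p=\min(p,2)$.

First, we prove that *the asymmetry survives polynomial losses in both size and radius*. It is $\Sigma_2^P$-hard to distinguish between two kinds of dataset:

- those on which one $s$-bit network is perfectly robust at radius $R$;
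- those on which, for all $1\le\alpha\le d^{1-\delta}$ at once, no $\alpha s$-bit model has nontrivial robust accuracy at radius $R(\alpha/d^{1-\delta})^{1/\bar p}$.

All these datasets are linearly separable, so ordinary training is easy.

Second, we prove that *moving work to inference time does not help*. The lower bound counts only the bits that a model stores, and it allows the model to reject inputs.

Finally, we give *a matching algorithm*. With an NP oracle, one can train $\alpha$ networks whose smoothed majority is robust at radius $R\min\{1/2,(\alpha/d)^{1/\bar p}\}$.

Unless the Polynomial Hierarchy collapses, defense therefore reduces to attack exactly when

$$(\text{size factor})\times(\text{radius loss})^{\min(p,2)}\ \ge\ d,$$

up to lower-order terms in the exponent.

## 2. Background and Formalization

We fix $p\in[1,\infty]$, rational or infinite. A dataset $D$ is a list of pairs $(x,y)\in\mathbb Q^d\times\{0,1\}$, with $d\ge2$.

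**Attacks and Robustness.** A classifier is a function $f:\mathbb R^d\to\{0,1,\star\}$, where $\star$ denotes rejection.

**Definition 2.1** (Robustness). An *$\varepsilon$-adversarial example* for $f$ at $(x,y)$ is a point $x'$ with $\|x'-x\|_p\le\varepsilon$ and $f(x')=1-y$. The classifier is *$\varepsilon$-robust* on $(x,y)$ if $f(x)=y$ and no such point exists. Its *robust accuracy* is the fraction of $D$ on which it is robust.

For classifiers that never reject, this is the usual notion. Rejecting a perturbed input carries no penalty.

**Networks and Model Families.** A ReLU network is an acyclic composition of affine maps with rational coefficients and ReLU activations. It predicts 1 when its output exceeds $1/2$, and 0 otherwise. Its *size* is the bit length of a self-delimiting list of its nonzero weights and their positions.

**Definition 2.2** (Model family). A model family is an arbitrary map $w\mapsto f_w$ from binary strings to classifiers. The size of the model $f_w$ is $|w|$. The map may depend on the dimension, the radius and the size budget, but not on the dataset.

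We do not require this map to be computable. Ensembles, weight sharing, smoothing and search at inference time are all covered.

**Defenses with an Attack Oracle.** Exact attacks on ReLU classifiers over fixed-precision inputs are NP-complete (Marro and Lombardi, 2023). We therefore model a defender who can run any exact attack by an NP oracle.

**Definition 2.3** ($(\alpha,K)$-defense). An $(\alpha,K)$-defense is a pair of randomized polynomial-time algorithms, Train and Eval, both with an NP oracle. Train receives $(D,R,1^s)$ and returns a string $w$. Eval receives $w$, a rational input and $(R,1^s)$.

Whenever some ReLU network of size at most $s$ is $R$-robust on all of $D$, the following must hold with probability at least $2/3$ over Train. We have $|w|\le\alpha s$, and for every $(x,y)\in D$:

- on $x$, Eval returns $y$ with probability at least $2/3$;
- on every $x'$ with $\|x'-x\|_p\le R/K$, it returns $1-y$ with probability at most $1/3$.

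**$\Sigma_2^P$ Complexity.** Let $\varphi(\theta,\xi)$ be a 3CNF formula. Call $\theta$ *winning* if $\varphi(\theta,\xi)$ is false for every $\xi$. Deciding whether a winning $\theta$ exists is $\Sigma_2^P$-complete (Stockmeyer, 1976).

## 3. Where the Asymmetry Persists

### 3.1 Intuition

The reduction rests on four observations. In this overview we ignore factors $d^{O(\delta)}$.

- **Bits become keys.** Each example contains messages encrypted under long random keys. A model with $\alpha s$ bits effectively knows only about $\alpha$ keys.
- **Keys become assignments.** The messages are shares of certain functions of $\theta$, which we call hints. A few keys reveal the hints at any chosen $\theta$, while $\alpha$ keys reveal them at no more than $\alpha$ assignments.
- **Losing assignments can be attacked together.** The label is recovered by combining the hints with an exposed $L\times\kappa$ table, where $L\kappa\approx d$. By changing about $L$ entries, an attacker can flip the label while preserving the hints at any $L$ losing assignments.
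- **A winning assignment corrects errors.** Its hints determine the label, efficiently, even after about $L\kappa$ arbitrary changes.

Taking $L\approx\alpha$ gives a gap of $d/\alpha$ in Hamming distance. This becomes a gap of $(d/\alpha)^{1/\bar p}$ in $L^p$ distance.

The main difficulty is that all assignments must share one table. If each had its own part, an attacker could spend the whole budget on the part belonging to the winning assignment. We instead let the table encode a matrix polynomial $F(X)$, and let $\theta$ use $F(\theta)$. Then $W$ errors, wherever they are placed, disturb $F(\theta)$ only by a matrix of rank $O(W/L)$.

### 3.2 Complexity of Approximate Robust Training

The following is our main result. All proofs are in the appendices.

**Theorem 3.1** (Beating the size–radius trade-off is $\Sigma_2^P$-hard). *Fix $\delta,\eta\in(0,1)$. There is a randomized polynomial-time map from formulae $\varphi$ to triples $(D,R,1^s)$, where $D\subseteq\mathbb Z^d\times\{0,1\}$ is linearly separable and $d\ge|\varphi|$, $R$ and $s$ depend only on $|\varphi|$, such that:*

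1. *If $\varphi$ has a winning assignment, some ReLU network of size at most $s$ is $R$-robust on all of $D$.*
2. *If it has none, then for every model family the following holds with probability at least $0.9$. Let $1\le\alpha\le d^{1-\delta}$, let $f$ be any model of size at most $\alpha s$, and put*
$$\varepsilon=R\,\big(\alpha/d^{1-\delta}\big)^{1/\bar p}.$$
*The fraction of $D$ at which $f$ has an $\varepsilon$-adversarial example in $\mathbb Z^d$ is at least the clean accuracy of $f$ minus $\eta$.*

In the second case, robust accuracy is at most $(1+\eta)/2$. For models that fit the clean data, it is at most $\eta$.

**Corollary 3.2** (Inference-time oracles do not remove the asymmetry). *Let $a,b\ge0$ be rationals with $a+\bar pb<1$. If a $(d^a,2d^b)$-defense exists, the Polynomial Hierarchy collapses.*

This covers the Counter-Attack defense of Marro and Lombardi, which rejects an input whenever an exact attack on it succeeds. Their guarantee on accepted inputs remains valid. What stays hard is finding a model that accepts the clean data and labels it correctly.

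### 3.3 Relevance of the Result and Related Work

**Theoretical Relevance.** Bubeck et al. (2019) and Degwekar et al. (2019) showed that robust learning can be hard under cryptographic assumptions. We borrow from them the combination of a fragile label coordinate with error-corrected features. Garg et al. (2022) used cryptography to show that efficient learners can need larger models. Assumptions of this kind fail against an NP oracle, so they cannot separate defense from exact attack. Yang et al. (2020) proved dimension-dependent limits on the radius that apply specifically to randomized smoothing.

The law of robustness (Bubeck et al., 2021; Bubeck and Sellke, 2021) concerns models with $P$ bounded parameters that fit $N$ noisy samples from an isoperimetric distribution. It states that $(P/N)\cdot\mathrm{Lip}^2\gtrsim d$. For $p\ge2$ our threshold has the same form, but a different cause. In their setting small robust models do not exist. In ours they exist and cannot be found. To our knowledge, no joint size–radius threshold for the complexity of robust training was known.

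Our proof draws on three lines of work:

- Umans (1999) obtained polynomial inapproximability at the second level of the hierarchy.
- Hirahara (2022) used secret sharing and long random keys to prove NP-hardness of learning with arbitrary programs as hypotheses. We adopt this idea, and analyze it with the density argument of Göös et al. (2016).
- Song (2026), improving a polynomial-factor result of OpenAI, proved that Nearest Codeword is NP-hard to approximate within $N^{1-\epsilon}$. We rely on the exposition by Gao (2026). Encoding high powers by digits in sparse moment tables, and recovering assignments from low-rank Hankel matrices, are ideas from that proof. Lemmas A.1(i) and A.2 are variants of them, proved here in full.

The new ingredients are a dual use of this encoding that turns keys into assignments, a table shared by all assignments, and an efficient decoder. The decoder is what makes the classifier in Theorem 3.1(1) an ordinary ReLU network.

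**Empirical Relevance.** The hard datasets are artificial, and the theorem makes no claim about natural images. It does restrict any general-purpose method. For example, for $p\ge2$, better attacks alone cannot yield a procedure that always keeps a $d^{-0.49}$ fraction of the achievable radius while enlarging the model by only a constant factor, unless the hierarchy collapses.

## 4. Where the Asymmetry Ends

### 4.1 Smoothed Ensembles

Our defense has three steps:

- Alternate attacks and retraining to obtain a long list of $s$-bit networks, almost all of which are correct at each relevant point.
- Keep $\alpha$ of these networks at random.
- At inference time, add noise to the input, round it to a grid, and take their majority.

The first step is the halving method of Bshouty et al. (1996). Majorities were used to reduce robust to ordinary learning by Montasser et al. (2020), and Ashtiani et al. (2023) used smoothing to exploit slack in the radius. The last step is analyzed by a change of measure, as in Li et al. (2019).

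The trade-off comes from balancing two exponentials. The majority errs on a set of noise probability $d^{-C\alpha}$, where $C$ is a constant of our choice. A perturbation of size $R/K$ can magnify this by only about $d^{O(d/K^{\bar p})}$.

### 4.2 Formal Properties

**Theorem 4.1** (An attack oracle attains the trade-off). *Suppose that a ReLU network of size at most $s$ is $R$-robust on $D$, and let $\alpha\ge1$ be an integer. Given $(D,R,1^s,1^\alpha)$, a randomized polynomial-time algorithm with an NP oracle finds, with probability at least $0.9$, $\alpha$ networks of size at most $s$ with the following property. For every $(x,y)\in D$ and every $x'$ with*
$$\|x'-x\|_p\le R\min\{1/2,\ (\alpha/d)^{1/\bar p}\},$$
*their majority on a noisy, rounded copy of $x'$ equals $y$ with probability at least $3/4$. The noise and the grid depend only on $d$, $R$ and $p$.*

**Corollary 4.2** (Computational law of robustness). *Assume that the Polynomial Hierarchy does not collapse, and let $a,b\ge0$ be rationals. A $(d^a,2d^b)$-defense exists if and only if*
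$$a+b\min(p,2)\ \ge\ 1.$$
*When it exists, Eval needs no oracle.*

## 5. Conclusion

The gap between attack and defense does not depend on a prescribed architecture, and it survives rejection and computation at inference time. It disappears once the size factor $\alpha$ and the radius loss $K$ satisfy $\alpha K^{\min(p,2)}\approx d$.

Our bounds agree only up to a factor $d^\delta$, the polynomials involved have high degree, and size is measured in stored bits rather than evaluation time. Whether a similar law holds on average for natural distributions remains open.

## A. Proof Preliminaries

### A.1 Notation

Fix an integer $r$ with $11/(r+1)\le\delta$. By padding, we may assume that $|\varphi|$ exceeds any constant depending on $r$, $p$ and $\eta$. Put

$$n_0=\lceil\log_2|\varphi|\rceil,\quad q=2^{(2r+21)n_0},\quad n=(2r+21)n_02^{n_0},\quad h=\Big\lfloor\frac q{2rn}\Big\rfloor,\quad d=q^{r+1}.$$

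Then

$$n^{2r+20}\le q\le n^{2r+21},\qquad q^c/n^{2r}\le h^c\le q^c\quad(c\le r).\tag{1}$$

In particular, every fixed polynomial in $d$ is $2^{o(n)}$.

Let $\mathbb F=\mathbb F_{2^n}$. It contains $\mathbb F_q$, since $\log_2q$ divides $n$. We use the convention $0^0=1$. Standard algorithms for finite fields can be found in von zur Gathen and Gerhard (2013).

Add unused variables so that $\theta$ and $\xi$ have $n$ bits each, and identify $\{0,1\}^n$ with $\mathbb F$ through an $\mathbb F_2$-basis. There are at most $n$ clauses. If there is one winning assignment, there are at least $2^{n/2}$.

Let $M$ be the set of multisets of at most three elements of $\mathbb Z_n$, so that $|M|\le n^3$. Write $m(\xi)=\prod_{j\in m}\xi^{2^j}$, and let $m+j$ denote $m$ with $j$ inserted. Each bit of $\xi$ has the form $\mathrm{Tr}(\beta\xi)=\sum_j\beta^{2^j}\xi^{2^j}$. Hence the indicator that clause $\nu$ is violated can be written as

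$$Q_\nu(\theta,\xi)=\sum_{m\in M}Q_{\nu,m}(\theta)\,m(\xi),$$

where each $Q_{\nu,m}$ is a linear combination of the functions $m'(\theta)$, $m'\in M$.

When working with $c$ variables, we write $[k]$ for the vector of base-$h$ digits of $k<h^c$. We also set

$$\mathrm{val}(e)=\sum_{i<c}e_ih^i,\qquad z(\xi)=(\xi,\xi^h,\dots,\xi^{h^{c-1}}),$$

so that $z(\xi)^e=\xi^{\mathrm{val}(e)}$ for every exponent vector $e$.

### A.2 Recurrent Sequences

A sequence $u:\mathbb N\to\mathbb F$ is *$t$-recurrent* if it satisfies a monic linear recurrence of order at most $t$. Equivalently, $u(k)=v^\top A^kv'$ for a matrix $A$ of dimension at most $t$. We use these standard facts:

- Orders add under sums. They do not grow under $k\mapsto k+1$ or $k\mapsto2k$.
- A $t$-recurrent sequence whose first $t$ terms vanish is zero.
- From the first $2t$ terms, one can compute a recurrence by Berlekamp–Massey, and then any $u(k)$ in time $\mathrm{poly}(n,t,\log k)$.

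Let $\Pi_\rho$ be the projections onto the generalized eigenspaces of $A$ over $\overline{\mathbb F}$. Define the *weight function* of $u$ by $\mu(\rho)=v^\top\Pi_\rho v'$. It is supported on at most $t$ points. In characteristic two, raising to the power $2^j\ge t$ kills the nilpotent part of $A$. Thus

$$u(2^jk)=\sum_\rho\mu(\rho)\rho^{2^jk}\qquad(k\ge0,\ 2^j\ge t).\tag{2}$$

For an array of sequences $u=(u_{m,j})_{m\in M,\,j\in\mathbb Z_n}$ and an assignment $\theta$, define the *defects*

$$\begin{aligned}
\partial^1_{m,j}(k)&=u_{m,j+1}(k)-u_{m,j}(2k),\\
\partial^2_{m,j}(k)&=u_{m+j,j}(k)-u_{m,j}(k+1)\qquad(|m|\le2),\\
\partial^3_\nu(k)&=\sum_mQ_{\nu,m}(\theta)\,u_{m,0}(k).
\end{aligned}$$

They are linear in $u$. For finite sequences, we take the defects at those $k$ where all terms are defined. If $\varphi(\theta,\xi)$ is true, all defects of the array $m(\xi)\xi^{2^jk}$ vanish.

**Lemma A.1.** *Let every $u_{m,j}$ be $t$-recurrent, with $t\le2^n$.*

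*(i) If $\partial^1$ and $\partial^2$ vanish, there is $\mu:\mathbb F\to\mathbb F$, supported on at most $t$ points, such that $u_{m,0}(k)=\sum_\rho\mu(\rho)m(\rho)\rho^k$ for all $m,k$.*

*(ii) If $\theta$ is winning, then $u_{\emptyset,0}(0)$ can be computed in deterministic time $\mathrm{poly}(n,t)$ from $\varphi$, $\theta$ and the first $2n^3t$ terms of each defect.*

*Proof.* Let $\mu_m$ be the weight function of $u_{m,0}$. For $n\le j\le2n$, with array indices and multiset elements read modulo $n$, telescoping gives

$$u_{m,j}(k)-u_{m,0}(2^jk)=\sum_{i<j}\partial^1_{m,i}(2^{j-1-i}k).\tag{3}$$

For these integers $j$ and $|m|\le2$, put $U_{m,j}(\rho)=\mu_{m+j}(\rho)-\rho^{2^j}\mu_m(\rho)$. By (2),

$$\sum_\rho U_{m,j}(\rho)\rho^{2^jk}=u_{m+j,0}(2^jk)-u_{m,0}(2^j(k+1)).\tag{4}$$

By (3), the right side is $\partial^2_{m,j}(k)$ plus a sum of $2j$ values of $\partial^1$. We also have

$$U_{\emptyset,n}(\rho)-U_{\emptyset,2n}(\rho)=(\rho^{2^{2n}}-\rho^{2^n})\,\mu_\emptyset(\rho),\tag{5}$$

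and the factor in parentheses is nonzero exactly when $\rho\notin\mathbb F$.

(i) The sequences (4) vanish. Since $\rho\mapsto\rho^{2^j}$ is injective, all $U_{m,j}$ vanish by Vandermonde independence. By (5), $\mu_\emptyset$ is supported in $\mathbb F$. Induction on $|m|$ gives $\mu_m(\rho)=m(\rho)\mu_\emptyset(\rho)$. Finally, (3) with $j=n$ and (2) give

$$u_{m,0}(k)=u_{m,0}(2^nk)=\sum_\rho\mu_m(\rho)\rho^k.$$

(ii) Each defect is $n^3t$-recurrent, so we can evaluate it at any index of polynomial bit length. Put $V_\nu(\rho)=\sum_mQ_{\nu,m}(\theta)\mu_m(\rho)$. We can then compute initial terms of the sequences (4), and of

$$\partial^3_\nu(2^nk)=\sum_\rho V_\nu(\rho)\rho^{2^nk}.$$

Each of these sums involves at most $n^3t$ points. Prony's method therefore recovers the functions $U_{m,j}$ and $V_\nu$: find the minimal recurrence, invert Frobenius on its coefficients, factor it, and solve for the weights. Factoring takes deterministic polynomial time in characteristic two. All these functions commute with $\mathrm{Gal}(\overline{\mathbb F}/\mathbb F)$, so we work with one root of each irreducible factor at a time.

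For $\rho\notin\mathbb F$, equation (5) gives $\mu_\emptyset(\rho)$.

For $\rho\in\mathbb F$, the $U_{m,j}$ give $\mu_m(\rho)-m(\rho)\mu_\emptyset(\rho)$ by induction on $|m|$. Then $V_\nu$ gives $Q_\nu(\theta,\rho)\mu_\emptyset(\rho)$. Since $\theta$ is winning, some $Q_\nu(\theta,\rho)$ is nonzero, and we obtain $\mu_\emptyset(\rho)$.

In both cases, $\mu_\emptyset$ vanishes outside the recovered supports. We return $\sum_\rho\mu_\emptyset(\rho)=u_{\emptyset,0}(0)$, summing each Galois orbit by a trace. ∎

### A.3 Sparse Interpolation

Let $\mathcal P_c$ be the space of polynomials over $\mathbb F$ in $c\le r$ variables with all individual degrees at most $2h-2$.

**Lemma A.2.** *For every $z\in\mathbb F^c$ there is a vector $\chi_z:\mathbb F_q^c\to\mathbb F$ with at most $q$ nonzero entries such that $G(z)=\sum_\lambda\chi_z(\lambda)G(\lambda)$ for all $G\in\mathcal P_c$.*

*Proof.* Write $\mathbb F=\mathbb F_q(\zeta)$ and $z=P(\zeta)$, where $P$ is a tuple of polynomials over $\mathbb F_q$ of degree less than $n$. The polynomial $G(P(X))$ has degree less than $2rhn\le q$. Lagrange interpolation expresses its value at $\zeta$ through its values on $\mathbb F_q$, with coefficients independent of $G$. Finally, $P$ maps $\mathbb F_q$ into $\mathbb F_q^c$. ∎

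### A.4 Decoding up to Low Rank

The first lemma adapts Berlekamp–Welch decoding. It divides the effect of the errors by the length of the code.

**Lemma A.3.** *Let $\Gamma\subseteq\mathbb F$ have $L$ elements, and let $\theta\in\mathbb F\setminus\Gamma$. Let $F(X)$ be a $\kappa\times\kappa$ matrix of polynomials of degree at most $L/4$. Suppose we are given $Y_\gamma=F(\gamma)+E_\gamma$ for $\gamma\in\Gamma$, where $\sum_\gamma\operatorname{rank}E_\gamma\le W$. Then we can compute in polynomial time a matrix $Y$ with $\operatorname{rank}(Y-F(\theta))\le6W/L$.*

*Proof.* Put $g=\lfloor L/4\rfloor$. Compute the linear space $\mathcal N$ of pairs $(v,u)$ of polynomial vectors such that

$$\deg v\le g,\qquad\deg u\le2g,\qquad u(\gamma)=Y_\gamma v(\gamma)\quad(\gamma\in\Gamma).$$

Let $V=\{v(\theta):(v,u)\in\mathcal N\}$. Choose pairs whose values $v(\theta)$ form a basis of $V$. Let $Y$ be any matrix with $Yv(\theta)=u(\theta)$ for these pairs. Then $Y-F(\theta)$ maps $V$ into

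$$V'=\{(u-Fv)(\theta):(v,u)\in\mathcal N\},$$

so its rank is at most $\operatorname{codim}V+\dim V'$.

To bound the first term, let $\mathcal N_0$ consist of all $v$ of degree at most $g$ with $E_\gamma v(\gamma)=0$ for every $\gamma$. Then $\dim\mathcal N_0\ge\kappa(g+1)-W$, and $(v,Fv)\in\mathcal N$ for $v\in\mathcal N_0$. Since $\theta\notin\Gamma$, the space $\mathcal N_0$ is closed under exact division by $X-\theta$. Thus the first nonzero coefficient of any $v\in\mathcal N_0$, expanded in powers of $X-\theta$, lies in $V$. Filtering by the order of vanishing at $\theta$ gives $\dim\mathcal N_0\le(g+1)\dim V$. Hence $\operatorname{codim}V\le W/(g+1)\le4W/L$.

To bound the second term, take vectors $w_l$ of the form $u-Fv$ whose values at $\theta$ form a basis of $V'$. They are independent over $\mathbb F[X]$. So the vectors $X^iw_l$, for $0\le i<L-2g$, are independent over $\mathbb F$. They have degree less than $L$, so their restrictions to $\Gamma$ are also independent. These restrictions lie in $\bigoplus_\gamma\operatorname{im}E_\gamma$, which has dimension at most $W$. Hence $\dim V'\le W/(L-2g)\le2W/L$. ∎

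The second lemma turns an error of low rank into a recurrent one.

**Lemma A.4.** *Let $1\le t\le\kappa/24$ and $\kappa<|\mathbb F|$. Suppose we are given a $\lfloor\kappa/2\rfloor\times\lfloor\kappa/2\rfloor$ matrix $Y$ that differs from the Hankel matrix $(a(i+i'))_{i,i'}$ by a matrix of rank at most $t$. Then we can compute in deterministic polynomial time values $a'(k)$, for $0\le k<\kappa/4$, such that $a'-a$ is an initial segment of a $6t$-recurrent sequence.*

*Proof.* Put $\kappa_1=\lfloor\kappa/2\rfloor$ and $\kappa_2=\kappa_1-3t\ge\kappa/4$. View $Y$ as a bilinear form on polynomials of degree less than $\kappa_1$. Define $\Lambda(X^k)=a(k)$ and $E(P,G)=Y(P,G)-\Lambda(PG)$, so that $E$ has rank at most $t$.

For $\deg S<\kappa_2$, consider the following form on polynomials of degree at most $3t$:

$$\Delta_S(P,G)=Y(PS,G)-Y(P,SG)=E(PS,G)-E(P,SG).$$

It is computable, is linear in $S$, and has rank at most $2t$.

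Following Flanders (1962), we find $S_0$ such that every $\Delta_S$ vanishes on $U\times V$, where $U$ and $V$ are the left and right kernels of $\Delta_{S_0}$. Start with $S_0=0$. Suppose that $\Delta_S(P,G)\ne0$ for some monomial $S$, some $P\in U$ and some $G\in V$. Border a maximal nonsingular submatrix of $\Delta_{S_0}$ by $P$ and $G$. The corresponding determinant of $\Delta_{S_0}+\beta\Delta_S$ is a polynomial in $\beta$ of degree at most $2t+1$, with a nonzero linear coefficient. Trying $2t+2$ values of $\beta$ therefore increases the rank. This happens at most $2t$ times.

At the end, $U$ and $V$ have dimension at least $t+1$. Choose a monic $P\in U$, and define $\Lambda'$ by

$$\Lambda'(X^i)=0\quad(i<\deg P),\qquad\Lambda'(PX^k)=Y(P,X^k)\quad(k<\kappa_1).$$

Return $a'(k)=\Lambda'(X^k)$.

Since $\dim V>t$, there is a monic $G\in V$ with $E(\cdot,G)=0$. For $\deg S<\kappa_2$,

$$(\Lambda'-\Lambda)(PGS)=E(P,SG)=E(PS,G)=0.$$

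So $a'-a$ follows the recurrence $PG$, of order at most $6t$, throughout the required range. ∎

## B. Proof of Theorem 3.1

An example has one independent component for each *level* $c\in\{5,\dots,r-1\}$. Different levels defeat models of different sizes. At level $c$, put

$$L=h^c,\qquad\kappa=h^{r-c},\qquad t_c=q^{c-2}.$$

Also put $W=q^{r-1}$. By (1),

$$8rh\,t_c\le L,\qquad600n^3W\le L\kappa.\tag{6}$$

### B.1 Sharing a Function

Let $\mathcal V_c$ be the span of the functions $\theta\mapsto m(\theta)\theta^k$ on $\mathbb F$, for $m\in M$ and $k<L$. For a tuple $G=(G_{m,j})$ of polynomials in $\mathcal P_c$, define the function

$$\Phi(G)(\theta)=\sum_{m,j}m(\theta)\,G_{m,j}\big(z(\theta^{2^j})\big).$$

The image of $\Phi$ contains $\mathcal V_c$. To *share* $g\in\mathcal V_c$, draw $G$ uniformly from $\Phi^{-1}(g)$. The share with index $\lambda\in\mathbb F_q^c$ is $(G_{m,j}(\lambda))_{m,j}$. Sampling takes polynomial time: reduce the monomials modulo $\theta^{2^n}-\theta$, equate coefficients, and solve the linear system.

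**Lemma B.1.** *(i) For every $\theta$ there is a set of at most $nq$ indices whose shares determine $g(\theta)$ by a fixed linear formula.*

*(ii) For every set $S$ of at most $t_c$ indices there is $\Theta\subseteq\mathbb F$, with $|\Theta|\le t_c$, such that the joint distribution of the shares in $S$ depends only on $g|_\Theta$.*

*Proof.* For (i), apply Lemma A.2 to the $n$ points $z(\theta^{2^j})$.

For (ii), write $t=t_c$. The shares in $S$ are uniform on a coset of the space of shares arising from $\ker\Phi$. This coset is determined by the values of the linear functionals that vanish on that space. Each of them induces a functional $\Lambda$ on $\operatorname{im}\Phi$, of the form

$$\Lambda(\Phi(G))=\sum_{m,j}\sum_{\lambda\in S}\psi_{m,j}(\lambda)G_{m,j}(\lambda).$$

These $\Lambda$ form a vector space. It suffices to show that, on $\mathcal V_c$, they are all combinations of evaluations on one set $\Theta$ of size at most $t$.

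Put $a_{m,j}(k)=\Lambda(m(\theta)\theta^{2^jk})$. For $i,i'<L$,

$$a_{m,j}(i+i')=\sum_{\lambda\in S}\psi_{m,j}(\lambda)\lambda^{[i]}\lambda^{[i']}.$$

This Hankel matrix has rank at most $t$, so one of its first $t+1$ columns is a combination of the preceding ones. Therefore $a_{m,j}(0),\dots,a_{m,j}(L-1)$ extend to a $t$-recurrent sequence.

The defects $\partial^1,\partial^2$ of these extensions vanish for $k<L/2$, because each compares two values of $\Lambda$ on the same function. They are $2t$-recurrent and $2t\le L/2$, so they vanish identically. By Lemma A.1(i), we have $\Lambda(g)=\sum_\rho\mu_\Lambda(\rho)g(\rho)$ on $\mathcal V_c$, with $\mu_\Lambda$ supported on at most $t$ points of $\mathbb F$.

Evaluations at any $3t\le L$ points are independent on $\mathcal V_c$. Hence $\mu_\Lambda$ is unique and depends linearly on $\Lambda$. Let $\Theta$ be a support of maximum size. If another $\mu_\Lambda$ were nonzero outside $\Theta$, a suitable linear combination would have larger support, since $|\mathbb F|>t+1$. So every support lies in $\Theta$. ∎

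### B.2 Tables and Hints

Fix $\Gamma_c\subseteq\mathbb F$ of size $L$. Call a table $T:\Gamma_c\times\mathbb F_q^{r-c}\to\mathbb F$ *admissible* if, for every $e\in\{0,\dots,2h-2\}^{r-c}$, there is a polynomial $F_e$ of degree at most $L/4$ with

$$\sum_\lambda T(\gamma,\lambda)\lambda^e=F_e(\gamma)\qquad(\gamma\in\Gamma_c).$$

Admissible tables form an explicit linear space.

Level $c$ consists of a uniform bit $y_c$ and independent uniform admissible tables $T_{m,j}$, for $m\in M$ and $j\in\mathbb Z_n$. Let $F_{m,j,e}$ be their polynomials. For $k<\kappa$, put $a_{m,j}(k)=F_{m,j,[k]}(\theta)$. The *hints* are the following functions of $\theta$:

- **(H1)** the differences $F_{m,j,e}(\theta)-a_{m,j}(\mathrm{val}(e))$, for $\mathrm{val}(e)<\kappa$;
- **(H2)** all defects of the finite array $a$;
- **(H3)** the sum $y_c+a_{\emptyset,0}(0)$.

Each hint lies in $\mathcal V_c$. There are at most $(2^r+4)n^4\kappa$ of them.

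**Lemma B.2** (A winning assignment decodes). *Let $\theta\notin\Gamma_c$ be winning. Given $\theta$, the hints at $\theta$, and the tables with at most $W$ entries changed arbitrarily, one can compute $y_c$ in deterministic polynomial time.*

*Proof.* For each received table $T'_{m,j}$, form the matrices

$$Y_\gamma=\Big(\sum_\lambda T'_{m,j}(\gamma,\lambda)\lambda^{[i]}\lambda^{[i']}\Big)_{i,i'<\kappa}.$$

Without errors, these are evaluations of the matrix polynomial $(F_{m,j,[i]+[i']})_{i,i'}$. Each changed entry adds a matrix of rank one. Lemma A.3 recovers the value at $\theta$ up to rank $t=\lfloor6W/L\rfloor$. By (6), $1\le t\le\kappa/(100n^3)$.

Restrict to $i,i'<\lfloor\kappa/2\rfloor$ and subtract (H1). This gives the Hankel matrix of $a_{m,j}$ up to rank $t$. Lemma A.4 returns $a'_{m,j}$ such that $a'_{m,j}-a_{m,j}$ agrees, for $k<\kappa/4$, with a $6t$-recurrent sequence $u_{m,j}$.

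Subtracting (H2) from the defects of $a'$ gives the first $12n^3t\le0.12\kappa$ terms of every defect of $u$. Lemma A.1(ii) yields $u_{\emptyset,0}(0)$, and hence $a_{\emptyset,0}(0)$. Finally, (H3) gives $y_c$. ∎

**Lemma B.3** (Losing assignments are attacked together). *Let $\Theta\subseteq\mathbb F$ contain at most $t_c$ assignments, none of them winning. There are admissible tables $\tilde T_{m,j}$, with at most $n^4qL$ nonzero entries in total, such that adding them to the $T_{m,j}$ and flipping $y_c$ preserves all hints on $\Theta$.*

*Proof.* For $\theta\in\Theta$, choose $\xi_\theta$ with $\varphi(\theta,\xi_\theta)$ true. Interpolate polynomials $P_m$, and $(r-c)$-tuples of polynomials $Z_j$, all of degree less than $t_c$, such that

$$P_m(\theta)=m(\xi_\theta),\qquad Z_j(\theta)=z(\xi_\theta^{2^j})\qquad(\theta\in\Theta).$$

Put $\tilde T_{m,j}(\gamma,\cdot)=P_m(\gamma)\,\chi_{Z_j(\gamma)}$. By Lemma A.2, each row has at most $q$ nonzero entries, and the associated polynomials are $P_mZ_j^e$. Their degree is at most $2rh\,t_c\le L/4$, so the tables are admissible.

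At $\theta\in\Theta$, these polynomials equal $m(\xi_\theta)\xi_\theta^{2^j\mathrm{val}(e)}$. Thus (H1) and (H2) do not change. The value $a_{\emptyset,0}(0)$ increases by one, which cancels the flip of $y_c$ in (H3). ∎

### B.3 Keys and Examples

Let $B\ge4d$ be a fixed power of $d$, specified in Section B.4. For each index $i=(c,\lambda)$, with $\lambda\in\mathbb F_q^c$, draw an independent uniform key $k_i\in\{0,1\}^B$. The keys are drawn once and used for all examples.

Put $\ell_i=n^{10}h^{r-c}$. Read $k_i$ as a polynomial over the field with $2^{2\ell_i}$ elements, packing $2\ell_i$ bits into each coefficient. A *seed* is a pair $(\beta,\beta')$ of elements of that field. The corresponding *pad* consists of the first $\ell_i$ bits of $\beta'k_i(\beta)$. For a uniform seed, two distinct keys give the same pad with probability at most

$$2^{-\ell_i}+B2^{-2\ell_i}\le2^{-\ell_i}(1+B2^{-n}).\tag{7}$$

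An example is generated with fresh randomness, as follows.

1. Draw the bit and the tables of every level. The label is $y=\bigoplus_cy_c$.
2. Share each hint independently. The shares with index $i$ occupy at most $\ell_i$ bits. Extend them with zeros to that length, draw a seed, and XOR them with the pad to obtain a ciphertext.
3. XOR the bits of all the tables with a uniform mask.
4. Extend the list of the mask, the seeds and the ciphertexts to $n^{11}q^r$ bits. Encode it with a constant-rate binary code that efficiently corrects a constant fraction of errors (Justesen, 1972).
5. Let $\omega\in\{0,1\}^d$ consist of $y$, the masked tables, the codeword, and trailing zeros.

The lengths fit. Each level uses at most $n^5q^r$ table bits, and at most $5n^{10}q^r$ bits for seeds and ciphertexts. The total is $O(n^{11}q^r)$, which is below $d$. The code corrects more than $W$ errors. We call the label coordinate and the masked tables the *exposed* coordinates.

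The input is $x=H\omega$. The matrix $H$ and a reference radius $R_0$ are:

| | $H$ | $R_0$ |
|---|---|---|
| $p\le2$ | identity | $W^{1/p}$ |
| $p>2$ | $\pm1$ Hadamard matrix | $d^{1/p}\sqrt W$ |

The Hadamard matrix exists because $d$ is a power of two. Choose an integer $R\in[R_0/4,R_0/3]$, and set $s=q^2B$. The dataset consists of $\lceil Cds/\eta^2\rceil$ independent examples, for a large absolute constant $C$. It is linearly separable, since $y$ is a coordinate of $H^{-1}x$.

### B.4 A Winning Assignment Gives a Small Robust Network

There are at least $2^{n/2}$ winning assignments, so we can fix one, $\theta$, outside every $\Gamma_c$.

Let $\|x'-x\|_p\le R$. Then $H^{-1}x'$ differs from $\omega$ by at least $1/3$ in at most $W$ coordinates. For $p\le2$, this follows from $(3R)^p\le W$. For $p>2$, it follows from

$$\|H^{-1}(x'-x)\|_2\le d^{-1/p}\|x'-x\|_p\le\sqrt W/3.$$

A ReLU network cannot round exactly, so we use several approximate roundings. Choose $2d+1$ disjoint open intervals of equal length that fill $(1/3,2/3)$ up to their endpoints. For each interval, apply to all coordinates of $H^{-1}x'$ the ramp that rises from 0 to 1 across it. At least $d+1$ of the intervals contain no coordinate. Each of these produces a Boolean string within Hamming distance $W$ of $\omega$.

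Implement Boolean circuits with the gates $1-u$ and $\mathrm{ReLU}(u+v-1)$, which preserve $[0,1]$. Suppose that a circuit returns the same bit on all strings within distance $W$ of $\omega$. Run it on all $2d+1$ roundings, sum the results, subtract $d$, and clip to $[0,1]$. This computes that bit exactly.

The network has three stages.

1. Using this voting construction, decode the codeword. This gives the mask, the seeds and the ciphertexts exactly.
2. Compute the pads for the at most $rnq$ indices that Lemma B.1(i) assigns to $\theta$ over all levels. These keys are stored in the weights. The inputs to this stage are exact, so one copy suffices.
3. Decrypt those shares and reconstruct the hints at $\theta$. Using the voting construction again, unmask the tables, apply Lemma B.2 at every level, and return $\bigoplus_cy_c$.

The output is $y$ on the entire ball.

The preprocessing and stages 1 and 3 use $\mathrm{poly}(d)$ weights, *independently of $B$*. Choose $B$ larger than this bound. With Horner's rule and fast field multiplication, each pad in stage 2 costs $B\,\mathrm{polylog}(d)$ gates. All weights and positions have $O(\log d)$ bits. The total size is at most $rnqB\,\mathrm{polylog}(d)\le s$. This proves part 1.

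### B.5 Without a Winning Assignment, Small Models Are Attacked

Assume that no assignment is winning. Fix a level $c$ and a function $f:\{0,1\}^d\to\{0,1,\star\}$. Say that $f$ *resists* under a given tuple of keys if

$$\Pr[f(\omega)=y]-\Pr[f(\omega\oplus v)=1-y]>\eta/4\tag{8}$$

for every $v$ that has weight at most $q^{c+2}$ and is supported on the exposed coordinates. The probabilities are over one example.

**Lemma B.4.** *The probability over the keys that $f$ resists is at most $2^{-t_cB/2}$.*

*Proof.* Suppose not, and condition the keys on the event that $f$ resists. Choose an inclusion-maximal set $J$ of indices for which some value of $k_J$ has conditional probability at least $2^{-|J|B/2}$. The empty set qualifies, so $J$ exists. The unconditional probability of that value is $2^{-|J|B}$. Hence $\Pr[f\text{ resists}]\le2^{-|J|B/2}$, and $|J|<t_c$.

Condition also on this value of $k_J$. By maximality, for every $J'$ disjoint from $J$, each value of $k_{J'}$ now has probability at most $2^{-|J'|B/2}$.

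Draw two key tuples independently from this distribution, and use the same uniform seeds for both. Apply (7) and expand over the set of indices at which the keys coincide. The probability that all pads outside $J$ agree is at most

$$\prod_{i\notin J}\Big(2^{-B/2}+2^{-\ell_i}(1+B2^{-n})\Big)\le(1+o(1))\prod_{i\notin J}2^{-\ell_i}.$$

Here we used $n\le\ell_i\le B/4$, and the fact that $B$ and the number of keys are polynomial in $n$. By Cauchy–Schwarz, the seeds and the pads outside $J$ are jointly within statistical distance $o(1)$ of uniform. Replacing these pads by independent uniform strings thus changes the average of the left side of (8) by $o(1)$.

Apply Lemma B.1(ii) to the level-$c$ indices in $J$, obtaining a set $\Theta$. Apply Lemma B.3 to $\Theta$. Let $v$ flip the label coordinate and add the resulting tables at level $c$. Its weight is at most $n^5qL+1\le q^{c+2}$.

Flipping $y_c$ and adding fixed admissible tables preserves the joint distribution of $y_c$ and the tables. It also preserves the hints on $\Theta$, and therefore the conditional distribution of the level-$c$ shares in $J$. In the modified experiment, the other ciphertexts at level $c$ are uniform and independent of everything else. The other levels are unaffected.

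Hence $(\omega\oplus v,1-y)$ and $(\omega,y)$ have the same distribution in the modified experiment. So the left side of (8), averaged over the conditioned keys, is $o(1)$. This is a contradiction, because $f$ resists under all those keys. ∎

Now fix a model family. At level $c$, apply Lemma B.4 to $\omega\mapsto f_w(H\omega)$ for every string with

$$|w|\le q^{c-5}s=q^{c-3}B.$$

There are fewer than $2^{q^{c-3}B+1}$ such strings, and $t_c=q^{c-2}$. With probability $1-o(1)$, no such pair $(c,w)$ resists. Fix keys with this property. For each pair, fix a vector $v$ that violates (8), before drawing the dataset.

We next bound the perturbation $H(\omega\oplus v)-H\omega$.

- For $p\le2$, its norm is at most $\varepsilon_c=q^{(c+2)/p}$.
- For $p>2$, the mask makes each coordinate a sum of at most $q^{c+2}$ independent uniform signs, plus at most one term from the label. By Hoeffding's inequality, its norm is at most $\varepsilon_c=2d^{1/p}\sqrt{nq^{c+2}}$, except with probability $2de^{-n/2}\le\eta/4$.

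In both cases,

$$(\varepsilon_c/R)^{\bar p}\le64nq^{c+2}/W\le q^{c+5}/d.\tag{9}$$

Thus the probability that $H(\omega\oplus v)$ is an $\varepsilon_c$-adversarial example is at least $\Pr[f_w(x)=y]-\eta/2$. There are at most $r2^{ds+1}$ pairs $(c,w)$. By Hoeffding's inequality, with probability at least $0.95$, both probabilities are within $\eta/4$ of their empirical frequencies for every pair.

Finally, let $1\le\alpha\le d^{1-\delta}\le q^{r-10}$. The least $c$ with $q^{c-5}\ge\alpha$ is one of our levels, and it satisfies $q^{c-5}\le\alpha q$. By (9),

$$(\varepsilon_c/R)^{\bar p}\le\alpha q^{11}/d\le\alpha/d^{1-\delta}.$$

This proves part 2. ∎

### B.6 Proof of Corollary 3.2

Choose $\delta$ with $a+\bar pb<1-\delta$, and take $\eta=1/2$. For $\alpha=d^a$, $K=2d^b$ and large $d$, the radius in Theorem 3.1(2) is at most $R/(2K)$. Define $f_w(x)$ to be the label that Eval returns with probability greater than $1/2$, and $\star$ if there is none or $x$ is not rational. This is a model family.

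Given $\varphi$, run the reduction and then Train. Reject if $|w|>\alpha s$. Draw one random string with enough repetitions of Eval to estimate its output probabilities within $1/20$, simultaneously at all integer points within distance $R$ of the data. There are only exponentially many such points, so polynomially many repetitions suffice, with failure probability $o(1)$.

For each example, fix a polynomial-time decidable set of integer points that contains those within $R/(2K)$ of $x$ and excludes those beyond $R/K$. Accept if, for every example:

- the estimated probability of $y$ at $x$ is at least $0.6$;
- the estimated probability of $1-y$ is at most $0.4$ throughout that set.

Once the coins are fixed, this is a $\mathrm{coNP}^{\mathrm{NP}}=\Pi_2^P$ predicate.

If a winning assignment exists, we accept with probability at least $2/3-o(1)$. Otherwise, with probability at least $0.9$, every eligible $f_w$ either fails on a clean example or has an integer adversarial example within $R/(2K)$. We then accept with probability at most $0.1+o(1)$.

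Amplifying and fixing the coins gives $\Sigma_2^P\subseteq\Pi_2^P/\mathrm{poly}$. This inclusion collapses the Polynomial Hierarchy (Yap, 1983). ∎

## C. Proof of Theorem 4.1

Let $D=\{(x_i,y_i)\}_{i\le N}$. Let $\lfloor\cdot\rceil$ denote rounding to the grid $\frac R{8d}\mathbb Z^d$. Rounding moves a point by at most $R/16$.

Choose a polynomial-time decidable set $\mathcal U$ of pairs $(i,u)$, with $u$ on the grid, that contains all pairs with $\|u-x_i\|_p\le7R/8$ and none with $\|u-x_i\|_p>R$. Then $|\mathcal U|\le N(16d+1)^d$. The promised network labels all of $\mathcal U$ correctly.

### C.1 Finding the Networks

Let $\tau=(Nd)^{-C}$, for a large absolute constant $C$. Maintain a set of counterexamples from $\mathcal U$, initially empty. Let $\mathcal S$ be the set of network descriptions of length at most $s$ that label these counterexamples correctly.

Witnesses of a polynomial-time relation can be sampled uniformly in randomized polynomial time with an NP oracle (Bellare et al., 2000). In each round, sample a list of networks from $\mathcal S$. Use the oracle to search for a pair in $\mathcal U$ on which more than a $\tau$ fraction of the list errs. If there is one, add it to the counterexamples. Otherwise, stop.

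Take lists of length $O(\tau^{-2}\log(|\mathcal U|s/\tau))$. By Hoeffding's inequality, with probability at least $0.95$, in each of the first $2(s+1)/\tau$ rounds every error fraction is within $\tau/2$ of its value on $\mathcal S$. Each counterexample then removes at least a $\tau/2$ fraction of $\mathcal S$. This set starts with fewer than $2^{s+1}$ elements and is never empty, so the process stops within that many rounds.

Draw $\alpha$ networks independently from the final list. Let $g$ be their majority, with ties resolved as 0. For each $(i,u)\in\mathcal U$,

$$\Pr[g(u)\ne y_i]\le2^\alpha\tau^{\alpha/2}=(4\tau)^{\alpha/2}.\tag{10}$$

### C.2 Smoothing

Let $Z$ have independent coordinates with density $\phi$. We take $\phi$ standard Gaussian if $p\ge2$, and $\phi(z)=e^{-|z|}/2$ if $p<2$. In both cases,

$$\mathbb E\|Z\|_p\le d^{1/p}\sqrt{2\ln(2d)},\qquad\int\frac{\phi(z-v)^2}{\phi(z)}\,dz\le e^{2|v|^{\bar p}}.\tag{11}$$

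The first bound follows from the Gaussian maximal inequality in one case, and from $\mathbb EZ_1^2=2$ in the other. For the Gaussian, the integral equals $e^{v^2}$. For the Laplace density it equals $\frac23e^{|v|}+\frac13e^{-2|v|}$. This is at most $e^{|v|}$, and at most $e^{9v^2/8}$ by Hoeffding's lemma.

Put $\sigma=R/\big(32d^{1/p}\sqrt{2\ln(2d)}\big)$. The prediction at $x'$ is $g(\lfloor x'+\sigma Z\rceil)$. Let $\pi_x$ be the law of $x+\sigma Z$, and define

$$A_i=\{z:(i,\lfloor z\rceil)\in\mathcal U,\ g(\lfloor z\rceil)\ne y_i\}.$$

By (10) and Markov's inequality, with probability at least $0.95$ we have $\pi_{x_i}(A_i)\le20N(4\tau)^{\alpha/2}$ for every $i$.

Let $\|x'-x_i\|_p\le R\min\{1/2,(\alpha/d)^{1/\bar p}\}$. Since $\|v\|_{\bar p}\le d^{1/\bar p-1/p}\|v\|_p$,

$$\big(\|x'-x_i\|_{\bar p}/\sigma\big)^{\bar p}\le2048\,\alpha\ln(2d).$$

Cauchy–Schwarz and (11) now give, for $C$ large enough,

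$$\pi_{x'}(A_i)^2\le\pi_{x_i}(A_i)\,(2d)^{4096\alpha}\le20N\big(2\sqrt\tau\,(2d)^{4096}\big)^\alpha\le\frac1{64}.$$

Moreover, $\Pr[\|\sigma Z\|_p>R/4]\le1/8$. Outside this event, the rounded point lies within $13R/16$ of $x_i$, so it forms a pair in $\mathcal U$ with $i$. The prediction is therefore wrong with probability at most $1/8+1/8=1/4$. ∎

### C.3 Proof of Corollary 4.2

Necessity is Corollary 3.2. For sufficiency, apply Theorem 4.1 with $\alpha=\lfloor d^a\rfloor\ge d^a/2$, and let $w$ be the concatenation of the network descriptions. If $a+\bar pb\ge1$, the guaranteed radius is at least

$$\tfrac R2\min\{1,\ d^{(a-1)/\bar p}\}\ \ge\ R/(2d^b).$$

Eval samples the rounded noisy input to within statistical distance $1/12$ and returns the majority. It is correct with probability at least $2/3$ and makes no oracle calls. ∎
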